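# Catastrophic overfitting in weighted polynomial interpolation with uniform inputs

Claude

*Autonomous unpublished manuscript*

**Reading guide.** Szepesvári [2026] constructs a minimum-norm polynomial interpolator in which $m$ features represent the signal and many more absorb the noise. With uniform inputs on $[-1,1]$ and tuning for smoothness $s>1/2$, it attains the classical regression rate. We show that the same rule, tuned for any $s<1/2$, has excess risk tending to infinity in probability. This holds for every square-integrable target under independent, nondegenerate noise with a finite fourth moment. For Lipschitz targets we find the exact order of the risk, $n^{(1-2s)/(1+2s)}/\log^3n$, and the feature rescaling needed to restore consistency. These conclusions come from a two-sided count of small eigenvalues of the random Legendre Gram matrix. Section 2 reduces the risk to this count, Sections 3 and 4 establish it, and the appendices prove three supporting lemmas. The arguments use least squares, elementary complex analysis, and standard concentration inequalities.

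## 1 The question raised by the smoothness restriction

Let $\mu$ be the uniform law on $[-1,1]$, and let $X_1,\dots,X_n$ be independent with law $\mu$. We observe

$$Y_i=f^\star(X_i)+\varepsilon_i,\qquad \mathbb E\varepsilon_i=0,\quad \mathbb E\varepsilon_i^2=\sigma^2>0,\quad \mathbb E\varepsilon_i^4<\infty. \tag{1}$$

The noise variables are i.i.d. and independent of the inputs. Neither their law nor $f^\star\in L^2(\mu)$ depends on $n$.

Let $\psi_j$ be the Legendre polynomials, orthonormal under $\mu$, and let $\chi_j=\sqrt2\,T_j$, where $T_j$ is the Chebyshev polynomial. Write $\mathcal F_m$ for the polynomials of degree below $m$. The *weighted interpolator* is

$$\widehat f=\sum_{j<m}\widehat\beta_j\psi_j+\sum_{j=m}^{m+D-1}\widehat b_j\chi_j,$$

whose coefficients minimize $\|\beta\|^2+(D/\lambda)\|b\|^2$ subject to fitting all $n$ responses. Equivalently, it is the minimum-Euclidean-norm interpolator after the second block is multiplied by $\sqrt{\lambda/D}$.

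The procedure $B_s$ of Szepesvári [2026, Corollary 9.3.3] takes

$$\lambda=1,\qquad m=\lfloor n^{1/(2s+1)}\rfloor,\qquad D=n^3.$$

If $s>1/2$, its excess risk on $s$-smooth targets is $O_{\mathbb P}(n^{-2s/(2s+1)})$. The restriction on $s$ enters that proof through a concentration inequality requiring $m^2\log m=o(n)$. This suggests the following question:

> What happens to the interpolator when $m$ is much larger than $\sqrt n$?

Ill-conditioning alone does not answer it. The second block acts as a ridge penalty on the first, and a ridge penalty suppresses directions that the sample barely sees. We need to count the directions that the sample sees just well enough to fit noise in them.

## 2 The exact order of the excess risk

### 2.1 From risk to an eigenvalue count

How large can the estimation error become? Fix $\alpha\in(1/2,1)$ and consider sequences satisfying

$$\sqrt n\,\log^7n\le m\le n^\alpha,\qquad 1\le\lambda\le m/\log^3n. \tag{2}$$

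Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change between occurrences and depend only on $\alpha$. We write $\asymp$ for equality up to such constants.

**Theorem 2.1 (Risk of the weighted interpolator).** *Assume (1), (2), and $D/n^2\to\infty$. Put*

$$R_n=\frac{m^2}{\lambda n\log^3n}.$$

*For every $f^\star\in L^2(\mu)$, with probability tending to one,*

$$\|\widehat f-f^\star\|_{L^2(\mu)}^2\ge c\sigma^2R_n.$$

*If $f^\star$ is Lipschitz, then with probability tending to one the same quantity is at most $C\sigma^2R_n$.*

The usual estimation term is $\sigma^2m/n$. At $\lambda=1$, the risk exceeds it by a factor of order at least $m/\log^3n$. Increasing $D$ does not help. The failure also occurs on typical samples, unlike the infinite expected risk that close pairs cause in Appendix 9.C of the source.

Let $U_{ij}=\psi_j(X_i)$ for $j<m$, and let $G=U^\top U$ have eigenvalues $\gamma_j$. Define

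$$V=\lambda\operatorname{tr}\big[G(\lambda I+G)^{-2}\big]=\sum_j\frac{\lambda\gamma_j}{(\lambda+\gamma_j)^2}.$$

This is a smooth count of the eigenvalues comparable to $\lambda$. Also, $\sigma^2V/\lambda$ is the integrated conditional variance of Legendre ridge regression.

**Theorem 2.2 (Eigenvalues at the penalty scale).** *For uniform inputs and sequences satisfying (2),*

$$\mathbb EV\asymp\frac{m^2}{n\log^3n},\qquad \frac V{\mathbb EV}\xrightarrow{\mathbb P}1.$$

Section 4 proves this theorem. To control the bias we also use a consequence of Lemma 3.3 below. There is an interval $\mathcal B$ with $\mu(\mathcal B^c)\le m^2n^{-2}\log^6n$ such that, with probability tending to one,

$$\int_{\mathcal B}f^2\,d\mu\le\frac9n\Big(\lambda\|f\|_{L^2(\mu)}^2+\sum_if(X_i)^2\Big)\qquad(f\in\mathcal F_m). \tag{3}$$

*Proof of Theorem 2.1.* Set $H_{ik}=D^{-1}\sum_{j=m}^{m+D-1}\chi_j(X_i)\chi_j(X_k)$. The proof of Lemma 9.B.1 in Szepesvári [2026] shows that, for $D\ge16m$,

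$$\tfrac1{16}I\preceq H\preceq\tfrac{33}{16}I$$

outside an event of probability $Cn^2/D$. That part of the lemma places no condition on $m^2/n$. We work on the event where these bounds hold.

Comparison with the best feasible point having $\beta=0$ gives $\|\widehat b\|^2\le16\|\mathbf Y\|^2/D$. The second block has squared $L^2(\mu)$ norm at most $(\pi/2)\|\widehat b\|^2$, by Eq. (9.9) of the source. This is $O_{\mathbb P}(n/D)=o_{\mathbb P}(R_n)$, because $R_n\ge m/n$. It therefore suffices to study the first block.

Eliminating $b$ gives

$$\widehat\beta=T\mathbf Y,\qquad T=(\lambda I+A)^{-1}U^\top H^{-1},\qquad A=U^\top H^{-1}U.$$

We have $cG\preceq A\preceq CG$, so the ordered eigenvalues of $A$ and $G$ agree up to constants. Moreover, $TT^\top$ lies between two constant multiples of $A(\lambda I+A)^{-2}$. Hence

$$\|T\|_F^2\asymp V/\lambda,\qquad\|T\|^2\le C/\lambda. \tag{4}$$

Let $\beta_\star$ contain the first $m$ Legendre coefficients of $f^\star$. Let $r$ be the remainder of its expansion, and put $r_X=(r(X_i))_i$. The squared error of the first block is $Z+\|r\|_{L^2(\mu)}^2$, where

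$$Z=\|T\boldsymbol\varepsilon+w\|^2,\qquad w=Tr_X-\lambda(\lambda I+A)^{-1}\beta_\star.$$

Given the inputs, $Z$ has mean $\sigma^2\|T\|_F^2+\|w\|^2$ and variance at most

$$C\|T\|^2\big(\mathbb E[\varepsilon_1^4]\,\|T\|_F^2+\sigma^2\|w\|^2\big).$$

Since $V\to\infty$ in probability, (4) and Chebyshev's inequality give

$$Z=(1+o_{\mathbb P}(1))\big(\sigma^2\|T\|_F^2+\|w\|^2\big).$$

Theorem 2.2 now yields the lower bound.

For Lipschitz $f^\star$, Jackson's theorem gives $\|r\|^2_{L^2(\mu)}=O(m^{-2})=o(R_n)$. Thus $\|Tr_X\|^2=O_{\mathbb P}(n/(\lambda m^2))=o_{\mathbb P}(R_n)$. Finally,

$$\|\lambda(\lambda I+A)^{-1}\beta_\star\|^2\le C\lambda\beta_\star^\top(\lambda I+G)^{-1}\beta_\star
=C\sup_{0\ne f\in\mathcal F_m}\frac{\lambda(\int ff^\star d\mu)^2}{\lambda\|f\|_{L^2(\mu)}^2+\sum_if(X_i)^2}.$$

Split the integral over $\mathcal B$ and $\mathcal B^c$. By Cauchy–Schwarz and (3), the right side is at most $C\|f^\star\|_\infty^2(\lambda/n+\mu(\mathcal B^c))$. Under (2), this is $o(R_n)$. □

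### 2.2 Failure and repair

What does the theorem say about the original procedure, and how must its norm change? Both answers follow by substitution.

**Corollary 2.3 (Tuning below one half).** *Fix $0<s<1/2$ and a law satisfying (1). With probability tending to one, the excess risk of $B_s$ is at least*

$$c_s\sigma^2\,\frac{n^{(1-2s)/(1+2s)}}{\log^3n},$$

*where $c_s>0$ depends only on $s$. For Lipschitz targets, a matching upper bound holds. In particular, $B_s$ overfits benignly on no law satisfying (1).*

For example, $B_{1/4}$ has risk of order $n^{1/3}/\log^3n$ even when $f^\star=0$.

**Corollary 2.4 (The required feature scaling).** *Under the assumptions of Theorem 2.1, let $f^\star$ be Lipschitz. The excess risk tends to zero in probability if and only if*

$$\frac{\lambda}{m^2/(n\log^3n)}\longrightarrow\infty.$$

*It is $O_{\mathbb P}(m/n)$ if and only if $\liminf\lambda\log^3n/m>0$.*

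## 3 Where can noise be amplified?

Which parts of the domain contribute to $V$? Apply the change of variable $x=n(1-X)/2$. The inputs become uniform points $x_1,\dots,x_n$ in $[0,n]$, with unit intensity. We transport all polynomials to this interval and put

$$t=m^2/n,\qquad h=\tfrac12\log(n/\lambda)\asymp\log n.$$

Note that $t\ge h^{14}$. Define measures on $[0,n]$ by

$$\tau_0=e^{-2h}dx,\qquad \xi=\sum_i\delta_{x_i},\qquad\tau=\tau_0+\xi.$$

Here $\tau_0$ is the image of $\lambda\mu$. From now on, $\|f\|$ is the norm of complex $L^2(\tau)$. With $\psi=(\psi_j)_{j<m}$, the orthogonal projection $K$ onto $\mathcal F_m$ has kernel

$$K(x,y)=\psi(x)^\top(\lambda I+G)^{-1}\psi(y).$$

Set

$$p(x)=e^{-2h}K(x,x),\qquad q_i=1-K(x_i,x_i),\qquad \mathcal M(dx,dy)=K(x,y)^2\tau_0(dx)\xi(dy).$$

The measure $\mathcal M$ has total mass $V$, and $0<q_i\le1$. The identity $\int K(x,y)^2\tau(dy)=K(x,x)$ gives

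$$\mathcal M(E\times\mathbb R)\le\int_Ep,\qquad \mathcal M(\mathbb R\times\{x_i\})\le q_i. \tag{5}$$

Let $\vartheta=e^{-h/200}$. Call a location $x$ *free* if $p(x)>\vartheta$, and an input $x_i$ *redundant* if $q_i>\vartheta$. By (5), noise amplification mainly involves a redundant input influencing a free location.

The local density of polynomial degrees of freedom is

$$\rho(x)=\frac m{\pi\sqrt{x(n-x)}}.$$

Write $\delta(x)=1-\rho(x)$ for the surplus of inputs over degrees of freedom. It vanishes at a point $x_*\sim t/\pi^2$ and at $n-x_*$. For $|x-x_*|\le x_*/2$, we have $|\delta(x)|\asymp|x-x_*|/t$.

The following picture guides the proof. An eigenvalue of relative size $e^{-2h}$ requires a local imbalance of about $h$ inputs. Random fluctuations produce this over length $h^2$, provided $|\delta|\le C/h$. That region has length of order $t/h$, so it holds about $t/h^3$ such windows.

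Three lemmas make this precise. For an interval $I$, let $3I$ be its concentric triple.

**Lemma 3.1 (Deterministic kernel bounds).** *The following hold for every choice of distinct inputs.*

*(a) $p(x)\le C$ wherever $\rho(x)\le2$.*

*(b) For every interval $I$, $\iint_{I\times(3I)^c}K^2\,d\tau\,d\tau\le C$.*

*(c) Moving inputs within $I$ changes $\int_{(3I)^c}p$ by at most $Ch$.*

*(d) Fix $\varphi_0\in C_c^\infty(\mathbb R)$. If $\varphi(x)=\varphi_0((x-x_0)/L)$, with $x_0\in[0,n]$ and $0<L\le h^2$, then*

$$\Big|\int\varphi p+\sum_i\varphi(x_i)(1-q_i)-\int\varphi\rho\Big|\le C_{\varphi_0}h.$$

*(e) Let $\kappa(z)=\max\{|f(z)|:f\in\mathcal F_m,\ \|f\|=1\}$. For nonreal $z$ with $|z-x_*|\le x_*/4$,*

$$|f'(z)|\le C\big(1+h/|\operatorname{Im}z|\big)\kappa(z)\|f\|\qquad(f\in\mathcal F_m).$$

A *window* is an interval $(x_0-\ell,x_0+\ell)$ with $1\le\ell\le h^2$ and $h^{10}\le x_0\le n-h^{10}$. Its *core* is $\{|x-x_0|\le\ell/2\}$. Appendix B defines when a window is *regular*. The definition does not involve $m$.

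**Lemma 3.2 (Local separation).** *A window is irregular with probability at most $Ce^{-ch^2/\ell}+Ch^{-28}$. Suppose it is regular, $1/3\le\rho(x_0)\le3$, and $|\delta(x_0)|\ell\le h/50$.*

*(a) Its core does not contain both a free location and a redundant input.*

*(b) If $\delta(x_0)\ell\ge h/100$, its core has no free location. If $\delta(x_0)\ell\le-h/100$, its core has no redundant input.*

*With $n$ and $h$ held fixed, these conclusions hold for every integer $m$ meeting the stated conditions, even outside (2).*

**Lemma 3.3 (The interior).** *Let $\mathcal B=[th^6,n-th^6]$. With probability at least $1-n^{-2}$, we have $K(x,x)\le1/2$ on $\mathcal B$ and $\int_{\mathcal B}|f|^2dx\le9\|f\|^2$ for all $f\in\mathcal F_m$.*

In the original variable, the last inequality is (3).

## 4 Counting the amplified directions

### 4.1 The upper bound

How often can a redundant input influence a free location? We show that $\mathbb EV\le Ct/h^3$ by dividing up the mass of $\mathcal M$.

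Let $\mathcal C=\{|x-x_*|\le th^{-1/2}\}$. Removing $\mathcal C$ and its mirror image from $[0,n]$ leaves a middle interval $\mathcal I$ and two outer intervals, whose union we call $\mathcal O$.

*Away from the critical points.* We first prove

$$\mathbb E\int_{\mathcal I}p+\mathbb E\sum_{x_i\in\mathcal O}q_i\le Ct/h^3. \tag{6}$$

Sum the inequality in Lemma 3.3 over an orthonormal basis. This gives $\int_{\mathcal B}p\le9\lambda m/n\le Ct/h^3$. On the exceptional event we use $\int p\le m$.

For $x\in\mathcal I\setminus\mathcal B$, we have $\delta(x)\ge ch^{-1/2}$. Increasing $m$ can only increase $p(x)$, so if $\rho(x)<1/3$ we increase $m$ until $\rho(x)\in[1/3,1/2]$. Apply Lemma 3.2(b) with center $x$ and $\ell=h/(100\delta(x))\le Ch^{3/2}$. Together with Lemma 3.1(a), it gives $\mathbb Ep(x)\le\vartheta+Ch^{-28}$. This region has length at most $2th^6$, so its contribution is negligible.

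Decreasing $m$ can only increase each $q_i$. The same argument therefore applies on $\mathcal O$, after reducing $\rho$ to $[2,3]$ wherever it exceeds $3$. By Cauchy–Schwarz, each unit interval at distance at least $h^{10}$ from the endpoints contributes at most $\vartheta+Ch^{-14}$ in expectation. There are $O(t)$ such intervals. The rest of $\mathcal O$ contains $O(h^{10})$ inputs in expectation. This proves (6).

*Pairs on opposite sides of a point.* For fixed $a$, apply Lemma 3.1(b) to the intervals $[a+2^k,a+2^{k+1}]$ with $0\le k\le\log_2n$. With (5), this gives

$$\mathcal M\{x<a<y\}\le Ch+\xi([a,a+1]). \tag{7}$$

By (5) and (6), we may discard pairs with $x\in\mathcal I$ or $y\in\mathcal O$. By symmetry, it suffices to consider the remaining pairs with $x<n/2$. Apply (7) at $x_*$ and at both endpoints of $\mathcal C$. Only pairs in $\mathcal C^2$ with $x\ge x_*$ or $y\le x_*$ remain. At a further expected cost $Ct\vartheta$, we may assume that $x$ is free and $y$ is redundant.

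*Near the critical point.* Put

$$\ell(x)=\min\{h^2,\ h/(100|\delta(x)|)\}.$$

On $\mathcal C$, this function changes by a factor $1+o(1)$ over distances $O(h^2)$. Partition each side of $x_*$ in $\mathcal C$ into cells $I$ with $\ell_I/100\le|I|\le\ell_I/20$, where $\ell_I$ is the value at the center.

Call $I$ *exceptional* if $\ell_I=h^2$ or if the concentric window of radius $\ell_I$ is irregular. This has probability at most $Ce^{-ch^2/\ell_I}+Ch^{-28}$. By Lemma 3.2(b), every remaining pair has a coordinate in an exceptional cell $I$. Pairs whose other coordinate is outside $3I$ contribute at most $C$ per exceptional cell, by Lemma 3.1(b).

Now consider remaining pairs in $3I\times3I$. Suppose $2^{k+1}<|x-y|\le2^{k+2}$ with $k\ge0$, and let $J$ be the dyadic interval of length $2^k$ containing $y$. The concentric window of radius $10\cdot2^k\le\ell_I$ contains both points in its core. Lemma 3.2(a) forces it to be irregular. Since $x\notin3J$, each such $J$ contributes at most $C$.

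Pairs with $|x-y|\le2$ likewise force a window of radius $10$ to be irregular. By (5) and Cauchy–Schwarz, their expected contribution is at most $Ch^{-14}$ per unit length.

The expected total assigned to $I$ is therefore at most

$$C\sum_{1\le2^k\le\ell_I}\frac{\ell_I}{2^k}\big(e^{-ch^2/2^k}+h^{-14}\big)\le Ce^{-ch^2/\ell_I}+C\ell_Ih^{-14}.$$

We have $\ell^{-1}e^{-ch^2/\ell}\le Ch^{-2}e^{-ch^2/(2\ell)}$ and $h^2/\ell(x)\ge ch|x-x_*|/t$. Summing over cells gives at most

$$Ch^{-2}\int_{\mathbb R}e^{-ch|x-x_*|/t}\,dx+Cth^{-14}\le Ct/h^3.$$

This proves the upper bound.

### 4.2 The lower bound

Why can the spectrum not have a gap at the particular level $\lambda$? We move the inputs so that eigenvalues must cross this level, and we bound how quickly they can cross.

Define

$$N=\lambda\operatorname{tr}(\lambda I+G)^{-1}=\int p,\qquad \partial_vN=\sum_iv(x_i)\frac{\partial N}{\partial x_i}.$$

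Let $L=c_0h^2$, where $c_0\le1/8$ is small enough that a window of radius $8L$ is regular with probability at least $3/4$. Choose centers $a_1,\dots,a_M$, spaced $20L$ apart, in the interval around $x_*$ where $|\delta|\le1/(100h)$. We can take $M\asymp t/h^3$.

Fix a nonzero smooth function $0\le\varphi_0\le1$ supported in $(-1,1)$, and set

$$v_k(x)=-\varphi_0'((x-a_k)/L),\qquad I_k=[a_k-L,a_k+L].$$

**Proposition 4.1 (Crossing speed).** *For every choice of distinct inputs, $\sum_k|\partial_{v_k}N|^2\le CV$.*

*Proof.* Let $Q(x)=\int K(x,y)^2\tau_0(dy)$. Differentiating the matrix inverse gives $\partial N/\partial x_i=-Q'(x_i)$. Define

$$E_v(y)=v(y)\,\partial_1K(y,y)-\int K(y,x)v(x)\,\partial_1K(x,y)\,\tau(dx),$$

where $\partial_1$ differentiates the first argument. Then

$$\int vQ'\,d\tau=\int\Big(v(y)\frac d{dy}K(y,y)-2E_v(y)\Big)\tau_0(dy).$$

Use $\xi=\tau-\tau_0$ and $K(y,y)-Q(y)=\sum_iK(y,x_i)^2$. For $v$ compactly supported in $(0,n)$, integration by parts gives

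$$\partial_vN=2\int E_v\,d\tau_0+\int v'(x)\,\mathcal M(dx,dy). \tag{8}$$

Put $V_k=\mathcal M(I_k\times\mathbb R)$. By (5) and Lemma 3.1(a), $V_k\le CL$. For $v=v_k$, the last term of (8) has magnitude at most $CV_k/L$. The squares of these terms sum to at most $CV$.

For the first term, begin with $r_z(x)=1/(z-x)$. Polynomial division gives

$$(I-K)(r_zf)=f(z)(I-K)r_z\qquad(f\in\mathcal F_m). \tag{9}$$

Let $P$ project $L^2(\tau)=L^2(\tau_0)\oplus L^2(\xi)$ onto its first summand, and put $W=KP(I-K)$. Its Hilbert–Schmidt norm satisfies

$$\|W\|_{\mathrm{HS}}^2=\operatorname{tr}(KP)-\operatorname{tr}(KPKP)=V.$$

By (9), $E_{r_z}(y)=\partial_1K(z,y)\,[(I-K)r_z](y)$. Hence $\int E_{r_z}d\tau_0=(Wr_z)'(z)$. Let $f_z$ be a unit-norm polynomial attaining $\kappa(z)$. For $z$ as in Lemma 3.1(e), that lemma and (9) give

$$\Big|\int E_{r_z}d\tau_0\Big|\le C\big(1+h/|\operatorname{Im}z|\big)\|W(r_zf_z)\|. \tag{10}$$

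Take $z_k=a_k+L\zeta$, with $\zeta$ nonreal and in a fixed bounded set. Pointwise Cauchy–Schwarz shows, for all scalars $d_k$, that

$$\Big\|\sum_kd_kr_{z_k}f_{z_k}\Big\|^2\le\sup_{x\in\mathbb R}\sum_k|z_k-x|^{-2}\sum_k|d_k|^2\le\frac{C\sum_k|d_k|^2}{L^2|\operatorname{Im}\zeta|^2}.$$

Consequently,

$$\sum_k\|W(r_{z_k}f_{z_k})\|^2\le\frac{CV}{L^2|\operatorname{Im}\zeta|^2}. \tag{11}$$

Formula (16) in Appendix A writes $v_k=\int L\,\eta(\zeta)r_{z_k}\,d^2\zeta$, where $\eta$ has compact support and $|\eta(\zeta)|\le C|\operatorname{Im}\zeta|^2$. Minkowski's inequality, (10), and (11) yield

$$\Big(\sum_k\Big|\int E_{v_k}d\tau_0\Big|^2\Big)^{1/2}\le C(1+h/L)\sqrt V\le C\sqrt V.\qquad\square$$

**Proposition 4.2 (Forced crossings).** *For every $k$, $\mathbb E|\partial_{v_k}N|^2\ge c$.*

*Proof.* Drop the index $k$. Choose a bump $0\le\varphi_1\le1$, of fixed shape at scale $L$, that equals one on $3I$ and is supported in $|x-a|<4L$.

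Suppose the window of radius $8L$ about $a$ is regular. By Lemma 3.2(a), either $p\le\vartheta$ throughout its core or $q_i\le\vartheta$ for every input in its core. In the second case, Lemma 3.1(d) gives

$$\int_{3I}p\le\int\varphi_1\rho-(1-\vartheta)\sum_i\varphi_1(x_i)+Ch.$$

Here $\int\varphi_1\rho=\int\varphi_1+O(h)$. The sum has mean $\int\varphi_1$ and variance at most $h^2$. Combining the two cases, with probability at least $3/4-1/9$,

$$\int_{3I}p\le Ch. \tag{12}$$

Let $\Psi_u$ be the flow of $v$, for $0\le u\le S=Bh$, where $B$ is a constant chosen below. It moves only points of $I$, and $\Psi_u'=1+O(S/L)$. For $\varphi(x)=\varphi_0((x-a)/L)$,

$$\frac d{du}\int\varphi\circ\Psi_u=\int(\varphi'v)\circ\Psi_u\le-c.$$

Thus $\sum_i\varphi(\Psi_Sx_i)\le\int\varphi-cS+3h$ with probability at least $8/9$. Write $p^S$ for the function $p$ of the moved sample. On this event, Lemma 3.1(d) gives $\int_{3I}p^S\ge cS-Ch$.

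Combine this with (12) and Lemma 3.1(c). For large $n$, the constants in these three bounds do not depend on $B$. We can therefore fix $B$ so that

$$\mathbb P\big(N(\Psi_S\mathbf x)-N(\mathbf x)\ge h\big)\ge1/2,\qquad\mathbf x=(x_1,\dots,x_n).$$

The likelihood ratio of $\Psi_u\mathbf x$ with respect to $\mathbf x$ has second moment

$$\Big(1+\frac1n\int(\Psi_{-u}'-1)^2dx\Big)^n\le e^{CS^2/L}\le C.$$

The fundamental theorem of calculus and Cauchy–Schwarz now give

$$\frac h2\le\int_0^S\mathbb E|(\partial_vN)(\Psi_u\mathbf x)|\,du\le CS\big(\mathbb E|\partial_vN|^2\big)^{1/2}.\qquad\square$$

Together, the two propositions give $\mathbb EV\ge cM\ge ct/h^3$.

### 4.3 Concentration

Is the expectation representative of a typical sample? Let $R=\lambda(\lambda I+G)^{-1}$, so that $V=\operatorname{tr}(R-R^2)$. Use a superscript $(i)$ for deletion of input $i$. By the Sherman–Morrison formula and (5), $R^{(i)}-R$ is positive semidefinite with trace $\theta_i=Q(x_i)/q_i\le1$. Therefore

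$$|V^{(i)}-V|=\big|\operatorname{tr}[(R^{(i)}-R)(I-R-R^{(i)})]\big|\le\theta_i.$$

Since $\sum_iQ(x_i)=V$, the Efron–Stein inequality and Lemma 3.3 give

$$\operatorname{Var}V\le\mathbb E\sum_i\theta_i^2\le2\,\mathbb EV+\mathbb E\#\{i:q_i<1/2\}\le Cth^6.$$

Hence $\operatorname{Var}V/(\mathbb EV)^2\le Ch^{12}/t\to0$. This completes the proof of Theorem 2.2. □

## 5 What has been established

How far can the original guarantee be extended? Under uniform inputs, it cannot be extended to any $s<1/2$ for the same procedure. Even bounded risk fails. The divergence is caused by the scaling of the blocks, since changing $\lambda$ alone restores consistency for Lipschitz targets.

The results have definite limits. We do not treat $s=1/2$ or the range $m<\sqrt n\log^7n$, and we do not identify a limiting constant. The upper bound on the risk and the repair are proved only for Lipschitz targets. The lower bound concerns this family of interpolators and does not exclude other estimators for rough targets.

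## 6 Take-home messages

What should be checked before enlarging a signal block?

- A well-conditioned noise block and a vanishing ratio $m/n$ do not ensure benign overfitting.
- The variance depends on the number of sample eigenvalues near the implicit penalty. For uniform inputs and Legendre features in the range (2), the smooth count has order $m^2/(n\log^3n)$.
- Once $m$ is well above $\sqrt n$, the penalty must grow with it.

## Bibliographical notes

Which ingredients come from earlier work?

The estimator, its elimination formula, and the bounds on $H$ are from Szepesvári [2026]. Bartlett et al. [2020] and McRae et al. [2022] prove positive results in which the remaining features act as a ridge penalty and the leading features are well sampled. The term *catastrophic overfitting* follows Mallinar et al. [2022]. Wein and Wojtowytsch [2026] study minimum-norm interpolation in standard polynomial bases, mainly as the degree grows with the nodes fixed.

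Cohen et al. [2013] prove stability of least squares at uniform random points when $m^2\le cn/\log n$. The closest negative result is due to Xu and Zhang [2024]. They show that the condition number grows like the exponential of a power of $n$ when $m$ is a power of $n$ above $\sqrt n$. The deterministic predecessor is Coppersmith and Rivlin [1992]. These results concern extreme ill-conditioning, and an exponentially small eigenvalue contributes almost nothing to $V$.

In the other direction, the ridge bound of Mourtada and Rosasco [2022] gives expected variance $O(\sigma^2m^3/(\lambda n))$ here. Theorem 2.2 improves this by a factor $m\log^3n$ and supplies a matching lower bound. We know of no earlier determination of this order.

The comparison between node density and zero density underlies the work of Rakhmanov [1996] on discrete orthogonal polynomials. Low-rank commutators and the comparison of a kernel diagonal with polynomial zeros are established tools; see Simon [2009] and Breuer and Duits [2014]. Lemma 3.1 adapts those ideas. Formula (16) is associated with Helffer and Sjöstrand [1989]. Bounding a density of eigenvalues by shifting the randomness goes back to Wegner [1981]. An inverse cubed logarithm also occurs in the disordered chain of Dyson [1953], although we use no result about that model.

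## Glossary

**Catastrophic overfitting.** Interpolation with excess risk tending to infinity in probability.

**Free location.** A point where some polynomial of unit $L^2(\tau)$ norm exceeds $e^h\sqrt\vartheta$ in magnitude.

**Redundant input.** An input whose ridge leverage $K(x_i,x_i)$ is below $1-\vartheta$.

## A Why the deterministic kernel bounds hold

What can be said without knowing where the inputs lie? Let $\Theta$ map the complement of $[0,n]$ conformally onto the exterior of the unit disc, fixing infinity. Put

$$g(z)=m\log|\Theta(z)|=\int\log|z-x|\,\rho(x)\,dx+\text{constant}.$$

The function $g$ vanishes on $[0,n]$. If $z$ is nonreal and $|z-x|\le\frac12\min(x,n-x)$, differentiating the integral gives

$$|\nabla g(z)|\le C\rho(x),\qquad g(z)\asymp\rho(x)|\operatorname{Im}z|. \tag{13}$$

The transported Chebyshev polynomials satisfy $|T_k(z)|\ge\sinh(kg(z)/m)$. For $f\in\mathcal F_m$,

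$$|f(z)|\le ne^{g(z)}\|f\|,\qquad e^{-h}|f(z)|\le e^{g(z)}|\operatorname{Im}z|^{-1/2}\|f\|. \tag{14}$$

The first inequality follows from $\sum_{j<m}\psi_j^2\le m^2$ and the maximum principle for $f\Theta^{-m}$. This function vanishes at infinity, so Cauchy's formula around the slit bounds its modulus by $\pi^{-1}\int_0^n|f(x)|/|z-x|\,dx$. Cauchy–Schwarz gives the second inequality.

*Proof of Lemma 3.1.* (a) Apply the sub-mean inequality to $\log|f|$ on the unit circle about $x$. Then use (13) and the second bound in (14).

(b) Let $I=[a-r,a+r]$ and $\phi(x)=r/(x-a-ir)$. By (9), both $(I-K)\phi K$ and $(I-K)\bar\phi K$ have rank at most one. Their norms are at most one. Hence

$$\iint|\phi(x)-\phi(y)|^2K(x,y)^2\,d\tau\,d\tau=\|\phi K-K\phi\|_{\mathrm{HS}}^2\le2.$$

The claim follows because $|\phi|\ge1/\sqrt2$ on $I$ and $|\phi|\le1/\sqrt{10}$ outside $3I$.

(c) Use tildes for the modified sample. The reproducing property gives

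$$\widetilde K(x,y)-K(x,y)=\int_IK(x,u)\widetilde K(u,y)\,(\tau-\widetilde\tau)(du).$$

By the Christoffel–Darboux formula, $(x-u)K(x,u)$ is a kernel of rank two. For $x\notin3I$ and $u\in I$, expand $1/(x-u)$ geometrically about the center of $I$. The first $k$ terms approximate $K(x,u)$ by a kernel of rank at most $2k$, with relative error at most $3^{-k}$.

Both $K$ and $\widetilde K$ are bounded by $n^2$. With $k=\lceil Ch\rceil$, the operator $\widetilde K-K$ on $L^2((3I)^c,\tau_0)$ is therefore within $1/n$ of an operator of rank $2k$. It is a difference of positive contractions of rank at most $m$, so its norm is at most one. Its trace has magnitude at most $2k+2m/n$.

For (d) and (e), take nonreal $z$ with $|z|\le2n$. The extremal polynomial $f_z$ has no zero in the open half-plane containing $z$. Indeed, reflecting such a zero would preserve its norm and increase its modulus at $z$. Testing $1$ and $T_{m-1}$ gives $\kappa(z)\ge cn^{-1/2}e^{g(z)}$.

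By (14), the function $\log n+g-\log|f_z|$ is thus nonnegative and harmonic in this half-plane, and it is at most $Ch$ at $z$. Harnack's inequality gives

$$\Big|\frac{f_z'(w)}{f_z(w)}-\int\frac{\rho(x)\,dx}{w-x}\Big|\le\frac{Ch}{|\operatorname{Im}z|}\qquad\big(|w-z|\le|\operatorname{Im}z|/2\big). \tag{15}$$

(d) Consider the operator $f\mapsto r_z\,(f-f(z)f_z/f_z(z))$ on $\mathcal F_m$. Computing in the basis $(x-z)^j$ shows that its trace is $f_z'(z)/f_z(z)$. It annihilates $f_z$ and equals multiplication by $r_z$ on $f_z^\perp=\{f:f(z)=0\}$. Its trace therefore differs from $\operatorname{tr}(Kr_zK)$ by at most $1/|\operatorname{Im}z|$. By (15),

$$\Big|\int\frac{K(x,x)\,\tau(dx)-\rho(x)\,dx}{z-x}\Big|\le\frac{Ch}{|\operatorname{Im}z|}.$$

Apply the Cauchy–Pompeiu formula to $\varphi_0(x)+iy\varphi_0'(x)-y^2\varphi_0''(x)/2$, multiplied by a smooth cutoff in $y$. This gives a compactly supported $\eta$ with

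$$\varphi_0(x)=\int\frac{\eta(\zeta)}{\zeta-x}\,d^2\zeta\quad(x\in\mathbb R),\qquad|\eta(\zeta)|\le C_{\varphi_0}|\operatorname{Im}\zeta|^2. \tag{16}$$

Integrating the preceding estimate at $z=x_0+L\zeta$ against $L|\eta(\zeta)|$ proves (d).

(e) Put $r=\frac14\min(1,|\operatorname{Im}z|/h)$. For $|w-z|=r$, apply (13) and (15) to $f_w$ along the segment from $w$ to $z$. This gives $\kappa(z)\ge|f_w(z)|\ge c\kappa(w)$. Cauchy's derivative estimate on this circle proves (e). □

## B Why regular windows separate the two behaviors

How does a nearly balanced sample keep free locations away from redundant inputs? We associate an analytic function with each and show that their product is small.

Let $I=(x_0-\ell,x_0+\ell)$. For $x,y\in I$, the Green function of the disc with diameter $I$ is

$$\Gamma(x,y)=\log\left|\frac{\ell^2-(x-x_0)(y-x_0)}{\ell(x-y)}\right|.$$

The set $\{y:\Gamma(x,y)>u\}$ is an interval of length

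$$\frac{2\ell e^{-u}(1-a^2)}{1-a^2e^{-2u}},\qquad a=(x-x_0)/\ell.$$

Thus $\int_I\Gamma(x,y)\,dy\le2\ell$, and this integral is at least $3\ell/2$ when $x$ is in the core.

Put $\Gamma_*=\min(\Gamma,40\log h)$. Call $I$ *regular* if

1. its inputs are at least $h^{-30}$ apart;
2. $\sum_{i=1}^n(1+|x_i-x_0|)^{-2}\le h^{30}$;
3. $\sup_{x\in I}\big|\sum_{x_i\in I}\Gamma_*(x,x_i)-\int_I\Gamma_*(x,y)\,dy\big|\le h/100$.

*Proof of Lemma 3.2. The probability bound.* By first-moment estimates, conditions 1 and 2 fail with probability at most $Ch^{-28}$. By integration over level sets, condition 3 holds if, for all integers $0\le k\le40\log h$, every interval $J\subset I$ of length at most $2\ell e^{-k}$ satisfies

$$\big|\xi(J)-|J|\big|\le\frac h{200(k+1)^2}.$$

The sample in $I$ is within total variation distance $2\ell/n$ of a unit-rate Poisson process. Each such $J$ lies in one of $Ce^k$ fixed intervals of length $4\ell e^{-k}$. For the Poisson process, Bernstein's maximal inequality bounds the failure probability at level $k$ by

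$$Ce^k\exp\left(-c\min\left\{\frac{h^2e^k}{\ell(k+1)^4},\frac h{(k+1)^2}\right\}\right).$$

Summing over $k$ proves the stated bound.

*A function vanishing at the inputs.* Assume regularity, and write $\lesssim$ for inequality up to a fixed power of $h$. Condition 2 gives $\xi(I)\lesssim1$. Put

$$\Pi(x)=\delta(x_0)\int_I\Gamma(x,y)\,dy,\qquad\Delta=h/20.$$

Then $|\Pi|+h/100\le\Delta$.

Let $\omega$ be the Blaschke product of the disc with zeros at the inputs in $I$, multiplied by the outer function with boundary modulus $e^g$. Since $g$ is Lipschitz on the circle, $\omega$ is Hölder continuous on the closed disc. On $I$, the outer factor has log modulus $\int_I\Gamma(x,y)\rho(y)\,dy$. Also, $\rho=\rho(x_0)+O(\ell h^{-10})$ there. Regularity gives

$$|\omega(x)|\lesssim e^{-\Pi(x)+h/100},\qquad |\omega'(x_i)|^{-1}\lesssim e^{\Pi(x_i)+h/100}\qquad(x,x_i\in I). \tag{17}$$

For the second bound, condition 1 ensures that $\Gamma=\Gamma_*$ at distinct inputs. The first bound also holds for $|\omega(x)/(x-x_i)|$ when $x$ or $x_i$ is in the core. Indeed, omitting one term changes the truncated sum by at most $40\log h$.

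*Two analytic functions.* Take $f\in\mathcal F_m$ and $\phi\perp\mathcal F_m$, both of unit norm, with $\phi$ bounded. Set

$$F=e^{-h}f,\qquad\Phi(z)=\int\frac{\phi(x)}{z-x}\,\tau(dx).$$

For any polynomial $P_0$ of degree at most $m$, orthogonality gives

$$P_0(z)\Phi(z)=\int\frac{P_0(x)\phi(x)}{z-x}\,\tau(dx).$$

Use this with $P_0=T_m$ and with $P_0=F$. By (13), (14), and condition 2, on the boundary circle,

$$|F|\le e^g|\operatorname{Im}z|^{-1/2},\qquad|\Phi|\lesssim e^{-g}|\operatorname{Im}z|^{-2},\qquad|F\Phi|\le e^{-h}|\operatorname{Im}z|^{-1}. \tag{18}$$

Let $w(z)=(1-(z-x_0)^2/\ell^2)^2$, and define

$$F_1(z)=w(z)\Big(\frac{F(z)}{\omega(z)}-\sum_{x_i\in I}\frac{F(x_i)}{\omega'(x_i)(z-x_i)}\Big),$$

$$\Phi_1(z)=w(z)\Big(\Phi(z)\omega(z)-\int_I\frac{\phi(x)\omega(x)}{z-x}\,\tau_0(dx)\Big).$$

Both extend to bounded analytic functions in the disc. In $F_1$, the sum removes the poles. In $\Phi_1$, the zeros of $\omega$ remove the poles, the integral removes the jump across $I$, and $w$ controls the two endpoints.

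We have $|F(x_i)|\le e^{-h}$ and $\int_I|\phi|\,d\tau_0\le e^{-h}\sqrt{2\ell}$. On the circle, $|w|=4|\operatorname{Im}z|^2/\ell^2$. By (17), each subtracted term times $w$ is $\lesssim e^{\Delta-h}$ there. With (18), this gives

$$|F_1|\lesssim1,\qquad|\Phi_1|\lesssim1,\qquad|F_1\Phi_1|\lesssim e^{\Delta-h}$$

on the circle. The first two bounds extend to the disc by the maximum principle.

Divide $F_1$ and $\Phi_1$ by a power of $h$ so that their log moduli are nonpositive. At a point of the core, the Poisson kernel is at least $1/3$ relative to uniform measure on the circle. Subharmonicity therefore gives, for any two points $x,y$ of the core,

$$|F_1(x)\Phi_1(y)|\lesssim e^{(\Delta-h)/3}. \tag{19}$$

*Returning to the kernel.* For $x$ in the core, choose $f$ with $|F(x)|^2=p(x)$. For $x_j$ in the core, let $\phi$ be the normalization of $(I-K)\mathbb I_{\{x_j\}}$, so that $|\phi(x_j)|^2=q_j$. Evaluating the two definitions and using (17) gives

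$$\sqrt{p(x)}\lesssim e^{-\Pi(x)+h/100}\big(|F_1(x)|+e^{\Delta-h}\big),$$

$$\sqrt{q_j}\lesssim e^{\Pi(x_j)+h/100}\big(|\Phi_1(x_j)|+e^{\Delta-h}\big).$$

By (19), their product is $\lesssim e^{2\Delta+(\Delta-h)/3}\le e^{-h/5}$. Thus $p(x)q_j<\vartheta^2$ for large $n$, proving (a).

If $\delta(x_0)\ell\ge h/100$, then $\Pi\ge3h/200$ on the core. Hence $p(x)\lesssim e^{-h/100}$, so $p(x)\le\vartheta$. If $\delta(x_0)\ell\le-h/100$, the same calculation applies to $q_j$. This proves (b). The argument used $m$ only through the stated conditions on $\rho(x_0)$. □

## C Why the interior is stable

Can a large endpoint value spoil the interior sampling inequality? Local Taylor approximation shows that it cannot.

*Proof of Lemma 3.3.* On $\mathcal B$, we have $\rho\le h^{-3}$. Partition $\mathcal B$ into intervals $J$ with lengths between $h^4$ and $2h^4$. Let $f\in\mathcal F_m$ have unit norm. By (13) and (14), $|f|\le ne^{Ch}$ on the concentric disc of radius $|J|$. Its Taylor polynomial $f_J$ of degree below $k=\lceil Ch\rceil$ is therefore within $n^{-2}$ of $f$ on $J$.

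We use the following matrix Chernoff bound [Tropp, 2012]. If independent $k\times k$ matrices satisfy $0\preceq Z_i\preceq aI$ and $\sum_i\mathbb EZ_i=I$, then $\sum_iZ_i\succeq I/2$ except with probability $ke^{-1/(8a)}$.

Apply it to the first $k$ Legendre polynomials orthonormal in $L^2(J,dx)$, extended by zero. Here $a=k^2/|J|\le Ch^{-2}$. With probability at least $1-n^{-2}$, simultaneously for all $J$ and $f$,

$$\int_J|f_J|^2dx\le2\sum_{x_i\in J}|f_J(x_i)|^2.$$

It follows that $\int_J|f|^2dx\le8\sum_{x_i\in J}|f(x_i)|^2+Cn^{-3}$. Summing over $J$ proves the integral bound. Also,

$$\sup_J|f_J|^2\le\frac{k^2}{|J|}\int_J|f_J|^2dx\le Ch^{-2}.$$

Taking the supremum over $f$ gives $K(x,x)\le1/2$ on $\mathcal B$. □
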